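# Quantile Geometry of Mixtures: Finite-Rank Drift Ratios under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-rank drift-ratio (FRDR) models contain the additive, location–scale and post-nonlinear noise models. They generically identify the direction between two variables when nothing is hidden. We show that the same constraint also exposes a hidden confounder and, with one proxy, corrects for it. Our main result is a finiteness theorem. If $k$ positive real-analytic bivariate laws satisfy three linear-independence conditions, their span contains at most $N_K^{k-1}$ laws of drift-ratio rank at most $K$, where $N_K=(K+1)(5K+6)/2$. No noise law, mechanism or cause density needs to be generic. Under these conditions, a $k$-state confounder can imitate a rank-$K$ causal edge at only finitely many prevalences. If the mechanism has rank at most $K$ in each hidden state, a single full-rank proxy with unknown error rates determines the interventional distribution up to finitely many alternatives. It determines it uniquely for generic cause densities, and an example shows that uniqueness can otherwise fail. For smooth nondegenerate laws, we classify the mixture segments along which finite rank persists. Under uniform smoothness, positivity and nondegeneracy bounds, we also bound confounding bias by a power of the FRDR score for most prevalences.

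## 1 Introduction

Functional causal models infer $X\to Y$ from a restriction on the law of $Y$ given $X$. Examples are additive noise (Hoyer et al., 2008a), post-nonlinear (Zhang & Hyvärinen, 2009) and location–scale models (Immer et al., 2023). Anonymous (2026) unifies them through the drift ratio of Kamimura & Pham (2026). For a conditional quantile surface $Q$, the FRDR model of rank $K$ requires

$$R(x,u):=\frac{Q_x(x,u)}{Q_u(x,u)}=\sum_{j=1}^K\alpha_j(x)\phi_j(u),\tag{1}$$

with unspecified $\alpha_j$ and $\phi_j$. The three classical models have $K\le2$. That paper proves generic identifiability of the direction, and lists hidden variables and the size of score gaps among the matters it leaves open.

Hidden variables determine whether an inferred arrow can be used. If a population consists of unobserved classes that differ in both $X$ and $Y$, its conditional law need not describe an intervention. Can such a population pass a low-rank test? If it fails the test, can the causal effect be recovered?

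Both questions concern the same geometry. The observed law lies in the linear span of the class laws, so we need to know how the FRDR model meets a linear space. The model is infinite-dimensional, since its coefficients, basis functions and marginals are all free. We show that the intersection is nevertheless finite.

**Contributions.** Theorem 1 bounds the number of rank-$K$ laws in a full-rank span of analytic laws. The bound depends only on $K$ and the dimension. Corollary 1 turns this into detection of a finite-state confounder, and into identification of causal effects from one proxy, up to a finite ambiguity that is absent for generic cause densities. Each class may have its own noise law, basis and output transformation.

Two further results need neither analyticity nor linear independence, and use a nondegeneracy condition instead. Theorem 2 shows that a rank bound survives mixing two populations only if they differ in the cause distribution alone or in the noise distribution alone. Otherwise it holds for at most $N_K$ weights. Theorem 3 treats approximate rank: for uniformly smooth positive densities and most prevalences, a small FRDR score forces a small confounding bias.

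## 2 Related work

The identifiability theorems of Anonymous (2026) and Chen et al. (2026) concern direction in the absence of hidden variables. Results that allow confounding typically use more specific mechanisms. These include linear non-Gaussian models, where effects are also identified up to a finite ambiguity (Hoyer et al., 2008b), additive noise with a hidden common cause (Janzing et al., 2009), mixtures of additive regressions (Kitamura & Laage, 2018), and linear heteroscedastic models (Zou et al., 2026).

**One proxy is not enough without further structure.** Nonparametric proxy methods use two proxies or a known error mechanism (Kuroki & Pearl, 2014; Miao et al., 2018). Kivva et al. (2023) use one proxy in a linear model. When an observed variable shifts only the weights of a $k$-component mixture, Henry et al. (2014) show that the identified set has $k(k-1)$ free parameters. Tail restrictions (Jochmans et al., 2017) or irreducibility (Blanchard & Scott, 2014) can remove this freedom. Theorem 1 removes the continuous freedom by the FRDR constraint, and does not require any class to dominate anywhere.

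Our exceptional weights are roots of polynomials, as in the theory of faithfulness (Meek, 1995; Uhler et al., 2013). The proofs borrow two classical ideas: the exclusion of movable branch points, due to Fuchs and Painlevé, and the auxiliary-polynomial argument of Siegel (1955).

## 3 Models

### 3.1 Notation and regularity

Let $I$ and $J$ be open intervals, possibly unbounded. For a density $p$ on $I\times J$, write

$$G(x,y)=\int_{\inf J}^y p(x,y')\,dy',\qquad m(x)=\int_Jp(x,y)\,dy,\qquad F=\frac Gm,\qquad f=\frac pm.$$

Thus $m$ is the cause density, and $F$ and $f$ are the conditional CDF and density. Differentiating $F(x,Q(x,u))=u$ gives $R=-F_x$ at $y=Q(x,u)$. The rank of a law is $\dim\operatorname{span}\{R(x,\cdot):x\in I\}$, where $u$ ranges over $(0,1)$.

**Assumption 1.** *Every law considered has $p>0$ on $I\times J$, and $G$ and $m$ are $C^\infty$.*

A law is *analytic* if $G$ and $m$ are real analytic. It is *nondegenerate* if its local dependence function $\omega=\partial_x\partial_y\log p$ is nonzero on a dense set. For $K\ge1$, put

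$$N_K=\tfrac12(K+1)(5K+6).$$

In particular, $N_1=11$ and $N_2=24$.

### 3.2 Hidden classes

Let $H\in\{1,\dots,k\}$ be hidden, with $k\ge2$ and prevalence vector $\pi$. Given $H=h$, the pair $(X,Y)$ has law $P_h$, with associated functions $p_h,m_h,F_h$. We assume that adjusting for $H$ removes confounding. The observed and interventional laws are then

$$P_\pi=\sum_h\pi_hP_h,\qquad P\{Y\le y\mid \mathrm{do}(x)\}=\sum_h\pi_hF_h(x,y).\tag{2}$$

**Assumption 2 (Analytic full-rank classes).** *The laws $P_1,\dots,P_k$ are analytic, and each of the following families is linearly independent:*

1. *$p_1(x,\cdot),\dots,p_k(x,\cdot)$, for some $x$;*
2. *$p_1(\cdot,y),\dots,p_k(\cdot,y)$, for some $y$;*
3. *$m_1,\dots,m_k$.*

By analyticity, the first two conditions then hold outside discrete sets of $x$ and $y$. All three depend only on the span of the class laws.

A *proxy* is an observed discrete variable $Z$ such that $Z\perp\!\!\!\perp(X,Y)\mid H$ and the vectors $P(H=\cdot\mid Z=z)$ span $\mathbb R^k$. These vectors are unknown. For example, $Z$ may be a noisy measurement of $H$, or a site label that affects only the prevalences.

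## 4 Identifiability under hidden confounding

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $K\ge1$, the linear span of $P_1,\dots,P_k$ contains at most $N_K^{k-1}$ laws of rank at most $K$.*

*Proof sketch.* For $P_\theta=\sum_h\theta_hP_h$, the rank bound implies polynomial equations of degree $N_K$ in $\theta$. Suppose their complex solutions contain a curve. Along this curve the density $p_\theta$ acquires zeros, and each zero creates a branch point of the drift ratio. Finite rank prevents these branch points from moving with $x$. It also makes them algebraic in $\theta$, which lets us compactify the effect axis to a Riemann surface.

Now choose $\theta$ on the curve with $m_\theta(x)=0$. Then $G_\theta(x,\cdot)$ vanishes at both ends of $J$. On the Riemann surface it must have a critical point with a finite nonzero value, and we show that no such point can exist. The solution set is therefore finite, and Bézout's theorem bounds its size. Appendices A and B give the full proof. □

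**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) At most $N_K^{k-1}$ prevalence vectors give an observed law of rank at most $K$.*

*(b) Suppose every class has rank at most $K$ and a proxy $Z$ is observed. Up to relabeling, at most $\binom{N_K^{k-1}}{k}$ models with these properties produce the law of $(X,Y,Z)$. The same bound applies to the number of possible interventional distributions.*

*(c) In (b), suppose the derivatives $m_h^{(l)}$, for $1\le h\le k$ and $l\ge0$, are algebraically independent over the field generated by the constants, the $F_h$ and their derivatives. Then the model is unique, even among competitors whose classes have any finite rank.*

The condition in (c) says that the cause densities satisfy no algebraic differential equation determined by the mechanisms. This is our meaning of generic cause densities. Parts (a) and (b) do not use it, and (a) places no rank restriction on the classes. Appendix B.2 gives the proof.

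The rank constraint is essential in (b). If the probabilities $P(H=h\mid Z=z)$ are bounded away from zero, one can replace $P_1$ by $(1-t)P_1+tP_2$ for all small $t>0$ and adjust the weights. This preserves the data and gives a continuum of interventional laws.

**Remark 1 (The finite ambiguity can occur).** Let

$$h_1(s)=\frac1{e^s+1},\qquad h_2(s)=\frac2{e^{2s}-1},\qquad h_3(s)=\frac1{e^s-1},$$

and let $P_j$ have density proportional to $-h_j'(x+y+1)$ on $(0,\infty)^2$. Each $h_j$ solves $h_j'=-\alpha_jh_j-\beta_jh_j^2$, with $(\alpha_j,\beta_j)=(1,-1),(2,1),(1,1)$. Since $1-F_j=h_j(x+y+1)/h_j(x+1)$,

$$R_j(x,u)=\beta_jh_j(x+1)\,u(1-u).$$

All three laws have rank one, and every pair satisfies Assumption 2. But $h_3=h_1+h_2$, so $P_3$ is a confounded mixture of $P_1$ and $P_2$. Two sites whose laws lie between $P_1$ and $P_3$ are explained equally well by the classes $(P_1,P_2)$ and $(P_1,P_3)$. The interventional laws differ, because $F_3$ averages $F_1$ and $F_2$ with weights that vary in $x$. Thus exceptional prevalences exist in (a), and uniqueness can fail in (b).

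## 5 Mixtures that preserve finite rank

For two populations, we can drop Assumption 2 and describe the exceptions exactly.

**Theorem 2.** *Let $P_0,P_1$ satisfy Assumption 1, with $P_0$ nondegenerate, and put $P_t=(1-t)P_0+tP_1$. At least one of the following holds:*

*(a) $F_0=F_1$;*

*(b) $m_0=m_1$ and $F_1=\Phi\circ F_0$ for an increasing diffeomorphism $\Phi$ of $(0,1)$;*

*(c) for every $K\ge1$, at most $N_K$ values of $t\in[0,1]$ give a law of rank at most $K$.*

*In cases (a) and (b), all the laws $P_t$ have the same rank.*

In the equation $Y=Q(X,U)$, case (a) changes the law of $X$ and case (b) changes the law of $U$. In neither case does the hidden label bias the conditional law. So if a nondegenerate class is mixed with a second class and the label does cause bias, an additive, location–scale or post-nonlinear model can fit at no more than 24 prevalences.

Exchanging the variables gives a statement about direction.

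**Corollary 2.** *Fix a conditional law of $Y$ given $X$ and two distinct cause densities. Suppose the two joint laws are nondegenerate and satisfy Assumption 1 in both directions. Along the segment joining the cause densities, the reverse rank is at most $L$ for at most $N_L$ weights.*

Theorem 1 of Anonymous (2026) confines exceptional cause densities locally to finite-parameter families. It does not say whether a given parametric family is exceptional throughout. Corollary 2 excludes this for every mixture segment, under a stronger nondegeneracy condition and using all quantile levels. Appendix C proves both results of this section.

## 6 The FRDR score bounds confounding bias

Take $I=J=(0,1)$. Let $S_K(\pi)$ be the QG-FRDR score of $P_\pi$ on the whole square. This is the squared $L^2$ distance from $R$ to the fields of rank at most $K$, divided by $\|R\|_2^2$, with value zero if $R=0$. Define

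$$\operatorname{bias}(\pi)=\sup_{x,y}\Big|F_\pi(x,y)-\sum_h\pi_hF_h(x,y)\Big|.$$

**Theorem 3.** *Fix $K\ge1$, an integer $q\ge0$, and positive constants $b,B_0,B_1,\dots$. Suppose the class densities satisfy $p_h\ge1/B_0$ and $\|p_h\|_{C^j([0,1]^2)}\le B_j$ for all $j$. For each $\eta\in(0,1)$, there is a subset of the prevalence simplex, of relative volume at most $\eta$, outside which the following holds. If $\max_{|\alpha|\le q}|\partial^\alpha\omega_\pi|\ge b$ at every point, then*

$$\operatorname{bias}(\pi)\le C\,\frac k\eta\,S_K(\pi)^\gamma.\tag{3}$$

*Here $\gamma>0$ depends only on $K$ and $q$, and $C$ depends only on the fixed constants.*

Both the score and the condition on $\omega_\pi$ concern the observed law. No proxy is needed, and the classes need not have finite rank. Read in reverse, (3) is a lower bound on the score gap created by confounding. Appendix D gives the proof.

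## 7 Limitations and conclusion

**Limitations.** The variables $X$ and $Y$ are scalar, the classes share a rectangular support, and the confounder has finitely many states. Theorem 1 uses analyticity. We do not claim that the numerical bounds are sharp, and we do not compute $\gamma$. All results concern population quantities.

**Conclusion.** Finite drift-ratio rank carries information about hidden variables as well as direction. In an analytic full-rank mixture family it holds at only finitely many points for each rank bound. Its failure therefore reveals confounding, and its presence in the hidden classes lets a single proxy determine causal effects up to finitely many alternatives.

## A A polynomial consequence of finite rank

Let $\psi=-F_x/f$ be the slope of the quantile curves. In $(x,y)$ coordinates, the partial derivatives of the $(x,u)$ coordinates are the commuting operators

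$$D_u=f^{-1}\partial_y,\qquad D_x=\partial_x+\psi\,\partial_y.$$

From $R=-F_x$ we get $D_uR=-\partial_x\log f$, and hence

$$\rho:=D_u^2R=-\omega/f.$$

For a copula, $-\rho$ is the relative local dependence of Sukeda & Sei (2024). If (1) holds, then

$$\Delta_K:=\det\big[D_x^iD_u^j\rho\big]_{i,j=0}^K=0.$$

We have $\rho=-m(pp_{xy}-p_xp_y)/p^3$ and $\psi=(Gm_x-mG_x)/(mp)$. By induction, $p^{3+2i+2j}m^iD_x^iD_u^j\rho$ is a homogeneous polynomial of degree $3+3i+2j$ in $G$, $m$ and their derivatives. Therefore

$$W_K:=p^{(K+1)(2K+3)}m^{K(K+1)/2}\Delta_K\tag{4}$$

is such a polynomial, of degree $N_K$.

For $G=\sum\theta_hG_h$ and $m=\sum\theta_hm_h$, it is a form $W_K(\theta;x,y)$ of degree $N_K$ in $\theta$. It remains defined for complex $\theta$.

We use the Wronskian criterion: elements of a differential field are linearly dependent over its constants if and only if their Wronskian vanishes (Kaplansky, 1957).

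**Lemma 1 (Branch points cannot move).** *Let $\mathbb E$ be a field of characteristic zero with commuting derivations $\partial_x,\partial_y$ and a discrete valuation $\operatorname{ord}$. Suppose $\partial_x$ lowers orders by at most one, and $\partial_y$ lowers every nonzero order by exactly one. Let $F\in\mathbb E$ have $f=F_y\ne0$. If*

$$\operatorname{ord}f>0,\qquad\operatorname{ord}F_x=0,\qquad\operatorname{ord}\rho<0,$$

*then $\Delta_K\neq0$ for every $K$.*

*Proof.* The operator $D_x$ lowers every negative order by exactly $1+\operatorname{ord}f$. So $\rho,D_x\rho,\dots,D_x^K\rho$ have distinct orders. A nonzero constant of $D_u$ is killed by $\partial_y$ and thus has order zero. These elements are therefore linearly independent over the constants of $D_u$. Their Wronskian with respect to $D_u$ is $\Delta_K$. □

## B Proof of the finiteness theorem

### B.1 Proof of Theorem 1

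Let

$$\mathcal Z_K=\{\theta\in\mathbb P^{k-1}(\mathbb C):W_K(\theta;x,y)=0\text{ for all }x,y\}.$$

Distinct laws of rank at most $K$ in the span give distinct points of $\mathcal Z_K$. If $\mathcal Z_K$ is finite, then $k-1$ general linear combinations of its defining forms have finitely many common zeros. Bézout's theorem then gives $|\mathcal Z_K|\le N_K^{k-1}$. It suffices to prove finiteness.

Suppose instead that $\mathcal Z_K$ contains an irreducible curve. Let $\mathcal C$ be its normalization, whose points we also denote by $\theta$, and let $\mathcal L$ be the pullback of $\mathcal O(1)$. Then $G(x,y)$, $p(x,y)$ and $m(x)$ are sections of $\mathcal L$, and $F,f,\psi,\rho$ are rational functions on $\mathcal C$ depending on $(x,y)$. Values of sections are taken in a local trivialization.

We work in a complex neighborhood of a real point $(x_0,y_0)$, which we move freely to avoid proper analytic subsets. Let $\mathbb E$ be the field generated by the holomorphic functions on this neighborhood and the rational functions on $\mathcal C$. By Assumption 2, $p$ and $m$ are nonzero, so $\Delta_K=0$ in $\mathbb E$. "Generic $\theta$" means outside a countable set.

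**Step 1: Locate the poles of $\psi$.** The zeros of $p$ on $\mathcal C$ are holomorphic functions $a_i(x,y)$, with constant multiplicities $e_i$. If $\partial_ya_i\equiv0$, then $a_i$ gives a linear relation among the $p_h(x,\cdot)$, contrary to Assumption 2(1). Similarly, $\partial_xa_i\not\equiv0$ by Assumption 2(2).

The zeros of $m$ are holomorphic functions $\nu_j(x)$. There is at least one, since $\deg\mathcal L>0$, and none is constant by Assumption 2(3). We may assume that all these derivatives are nonzero at $(x_0,y_0)$ and that $a_i\ne\nu_j$ there.

Apply Lemma 1 to the order of vanishing along $\theta=a_i(x,y)$. Here $\operatorname{ord}f=e_i$. Also $\operatorname{ord}\omega=-2$, because $\partial_xa_i\,\partial_ya_i\neq0$. Thus $\operatorname{ord}\rho=-e_i-2$. Since $F_x$ is regular there and $\Delta_K=0$, the function $F_x$ vanishes on this hypersurface.

Write the hypersurface as $y=y_i(x,\theta)$. The value of $F$ on it does not depend on $x$, so

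$$F=c_i(\theta)+\{y-y_i(x,\theta)\}^{e_i+1}\times(\text{a nonvanishing function}).\tag{5}$$

It follows that $\psi$ is regular at $a_i$, with value

$$\psi|_{\theta=a_i}=\partial_xy_i=-\partial_xa_i/\partial_ya_i\neq0.\tag{6}$$

Since $\psi=(Gm_x/m-G_x)/p$, its only poles on $\mathcal C$ are simple poles at the $\nu_j(x)$. The residue at $\nu_j$ is a nonzero function of $x$ times $(G/p)|_{\theta=\nu_j}$, which is not identically zero in $y$. In particular, $\psi$ is not constant in $\theta$.

**Step 2: Show that the branch points are algebraic.** The determinant $\Delta_K$ is also the Wronskian of the $D_u^j\rho$ with respect to $D_x$. Hence, for some $1\le s\le K$,

$$D_u^s\rho=\sum_{j<s}b_jD_u^j\rho,\qquad b_j\in\mathbb E,\quad D_xb_j=0.\tag{7}$$

Fix a nonconstant rational function $t$ on $\mathcal C$. We claim that each $b=b_j$ is algebraic over $\mathbb C(t,F)$.

Choose $(x_1,y_1,\theta_1)$ where all these functions are holomorphic, $t$ is a local coordinate, and $f\psi_t\ne0$. Since $D_xb=0$, locally $b=\beta(t,F)$ with $\beta$ holomorphic. Move $(x,y)$ along the level curve of $F(\cdot,\cdot,\theta_1)$ through $(x_1,y_1)$. The graphs $u=F(x,y,\cdot)$ then pass through one point of the $(t,u)$ plane. They have infinitely many slopes there, because $D_xF_t=-\psi_tf\ne0$.

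For a polynomial $\Pi$ of degree at most $n$, the rational function $\Pi(t,F,b)$ on $\mathcal C$ has degree at most $c_0n$, with $c_0$ independent of $n$ and $(x,y)$. Such polynomials form a space of dimension at least $n^3/6$. Requiring $\Pi(t,u,\beta(t,u))$ to vanish to order greater than $c_0n$ at the common point imposes $O(n^2)$ linear conditions. For large $n$, some $\Pi\ne0$ meets them.

This function then vanishes on every graph, since its order of vanishing exceeds its degree. A holomorphic function vanishing on curves with infinitely many tangents at one point is zero. This proves the claim.

Let $\Lambda(t,u)\neq0$ be the product of the leading coefficients and discriminants of irreducible polynomial equations for the $b_j$. Away from its zeros, (7) is a linear differential equation in $u$ with holomorphic coefficients. Since $\rho=R_{uu}$, we obtain:

> $(*)$ For generic fixed $x$ and $\theta$, the drift ratio, viewed locally as a function of $u=F$, continues holomorphically along every path that avoids the roots of $\Lambda(t(\theta),\cdot)$.

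Near the hypersurface in (5), $\rho$ is unbounded and $F\to c_i(\theta)$. Therefore

$$\Lambda(t(\theta),c_i(\theta))=0,\tag{8}$$

and each $c_i$ is algebraic.

From now on fix $x=x_0$ and put $\theta_0=\nu_1(x_0)$. We choose $x_0$ so that $(*)$ and Assumption 2(1) hold there. Since $\nu_1$ is not constant, we may also require that $t(\theta_0)$ is finite and is not a zero of the leading coefficient of $\Lambda$ in $u$. Then

$$\text{the roots of }\Lambda(t(\theta),\cdot)\text{ remain bounded as }\theta\to\theta_0.\tag{9}$$

**Step 3: Compactify the effect axis.** Consider tuples $(\tilde G,(\tilde a_i))$, where $\tilde G\in H^0(\mathcal C,\mathcal L)$ and $\tilde G/m-c_i$ vanishes to order at least $e_i+1$ at $\tilde a_i$. These conditions are given by algebraic functions. By (5), they hold at $(G(x_0,y),(a_i(x_0,y)))$, where the orders are exactly $e_i+1$.

Linearize the conditions at $y=y_0$. The equations for derivatives of order below $e_i$ say that $\delta G$ vanishes to order at least $e_i$ at $a_i$. Thus $\delta G/p$ has no poles on $\mathcal C$ and is constant. The equation of order $e_i$ then determines $\delta a_i$. The solution space has dimension one, so the implicit function theorem shows that $y\mapsto G(x_0,y)$ lies locally on an irreducible algebraic curve. By analyticity it does so for all $y\in J$.

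Let $\mathcal Y$ be the compact normalization of this curve. Then $G$ is a generically injective meromorphic map from $\mathcal Y$ to $H^0(\mathcal C,\mathcal L)$. For each $\theta$, its value $G_\theta$ is a meromorphic function on $\mathcal Y$, nonconstant by Assumption 2(1). Put $F_\theta=G_\theta/m(\theta)$.

Let $\Sigma\subset\mathcal Y$ be the finite set where $G$ has a pole or $dG=0$. Outside $\Sigma$, the zeros of $dG$ on $\mathcal C$ are continuations of the $a_i$. By (8), for generic $\theta$, every critical point $z\notin\Sigma$ of $G_\theta$ satisfies

$$\Lambda(t(\theta),F_\theta(z))=0.\tag{10}$$

**Step 4: Find a critical point.** At the two ends of $J$, $G(x_0,y)$ tends to the distinct sections $0$ and $m$. Both are therefore values of $G$ on $\mathcal Y$. Since $m(\theta_0)=0$, the function $g=G_{\theta_0}$ has two distinct zeros. It also has a pole.

The form $dg/g$ thus has at least three simple poles. Its divisor has degree at least $-2$, so it has a zero $z_*$. At this point,

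$$g(z_*)\notin\{0,\infty\},\qquad dg(z_*)=0.\tag{11}$$

We show that $z_*$ is not a pole of $G$. Choose a coordinate $\zeta$ with $g=g(z_*)+\zeta^l$. Let $U$ be the disc of radius $\epsilon^l$ about $g(z_*)$. Take $\epsilon$ so small that $0\notin\overline U$ and $\{0<|\zeta|\le2\epsilon\}$ avoids $\Sigma$.

Suppose $G$ has a pole at $z_*$. For generic $\theta$ near $\theta_0$, so does $G_\theta$. By (9) and (10), its critical values in the punctured disc are $O(|m(\theta)|)$, and so lie outside $U$. It maps the circle $|\zeta|=\epsilon/2$ into $U$ and the circle $|\zeta|=2\epsilon$ outside $\overline U$. The component of $G_\theta^{-1}(U)$ containing the first circle is therefore an unbranched cover of $U$. It is simply connected, so it contains $z_*$. This is a contradiction.

**Step 5: Continue the drift ratio to that point.** By (11), $F_\theta(z_*)\to\infty$ as $\theta\to\theta_0$. By (9), $\Lambda(t(\theta),F_\theta(z_*))$ is therefore nonzero for generic $\theta$.

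Fix a generic $\theta_2$. Choose a path in $\mathcal Y$ from $y_0$ to $z_*$ along which $F_{\theta_2}$ is finite and avoids the roots of $\Lambda$. By $(*)$, for $\theta$ near $\theta_2$ the drift ratio $R_\theta$ continues along this path. Near $z_*$ it is a holomorphic function of $F_\theta$.

Regard $\psi_\theta\partial_y$ as a vector field $V_\theta$ on $\mathcal Y$, so that $R_\theta=V_\theta F_\theta$. A rational function with prescribed simple poles is determined linearly by its residues and one value. Step 1 therefore gives

$$V_\theta=V_{\theta_2}+\sum_j\ell_j(\theta)\,\xi_j,\qquad \xi_j=\frac{G_{\nu_j}}{\partial_\zeta G_{\nu_j}}\,\partial_\zeta.\tag{12}$$

Here the $\ell_j$ are rational on $\mathcal C$, and the $\xi_j$ are meromorphic vector fields on $\mathcal Y$.

Equation (12) continues every $V_\theta$, for $\theta\ne\nu_j$, to one disc $B$ about $z_*$, with no pole except possibly at $z_*$. Its Laurent coefficients there are rational in $\theta$. Its residue at $\theta_0$ is a nonzero multiple of $\xi_1$, which has a pole at $z_*$ by (11).

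Let $r$ be the order of $G-G(z_*)$ at $z_*$. If $r=1$, then $V_\theta=(R_\theta/\partial_\zeta F_\theta)\partial_\zeta$ is holomorphic at $z_*$ for generic $\theta$ near $\theta_2$. Its polar coefficients then vanish identically in $\theta$, contradicting the pole of $\xi_1$. Hence $r\ge2$.

**Step 6: Exclude $r\ge2$.** For generic $\theta$, there is a unique germ $\sigma_\theta$ fixing $z_*$, with derivative $e^{2\pi i/r}$, such that $G_\theta\circ\sigma_\theta=G_\theta$. Its Taylor coefficients are rational functions on $\mathcal C$. For $\theta$ near $\theta_2$, the function $R_\theta$ is holomorphic at $z_*$ and invariant under $\sigma_\theta$. By rationality of the coefficients, the same holds for generic $\theta$.

We show that the coefficients of $\sigma_\theta$ are bounded near each $\hat\theta\in\mathcal C$. Shrink $B$ so that $\overline B\setminus\{z_*\}$ avoids $\Sigma$ and contains no other solution of $G_{\hat\theta}=G_{\hat\theta}(z_*)$. Choose a disc $U$ about $G_{\hat\theta}(z_*)$ whose closure misses $G_{\hat\theta}(\partial B)$.

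For generic $\theta$ near $\hat\theta$, let $A$ be the component of $G_\theta^{-1}(U)$ containing $z_*$. It lies in $B$ and contains a fixed neighborhood of $z_*$. It is simply connected by the maximum principle, and $G_\theta:A\to U$ is proper.

Let $A'$ be the normalization of the image of $(G_\theta,R_\theta):A\to U\times\mathbb C$, and let $\varphi:A\to A'$ be the induced map. Its local degree at $z_*$ is $r$.

At any other critical point of $G_\theta$ in $A$, the field $V_\theta$ is nonzero for generic $\theta$. Indeed, along each branch of such points its value is a continuation of (6), so it has only isolated zeros. If $G_\theta$ has local degree $e+1$ at such a point, then $R_\theta=V_\theta F_\theta$ has local degree $e$. The local degree of $\varphi$ divides both, and so equals one.

The Riemann–Hurwitz formula now gives

$$1=\deg(\varphi)\,\chi(A')-(r-1).$$

Since $A'$ is a connected finite branched cover of a disc, $\chi(A')\le1$. Thus $A'$ is a disc and $\deg\varphi=r$. The map $\varphi$ is a cyclic cover, and $\sigma_\theta$ extends to an automorphism of $A\subset B$. Cauchy's estimates give the required bound.

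The coefficients of $\sigma_\theta$ have no poles on $\mathcal C$, so they are constant. A single nontrivial germ $\sigma$ therefore satisfies $G\circ\sigma=G$. This contradicts the generic injectivity of $G$ on $\mathcal Y$. Hence $\mathcal Z_K$ is finite. □

### B.2 Proof of Corollary 1

Part (a) follows from Theorem 1, since $\pi\mapsto P_\pi$ is injective.

For (b), the observed laws $P(\cdot\mid Z=z)=\sum_hP(H=h\mid Z=z)P_h$ span the same space as the class laws. The data therefore determine this space and its dimension $k$. The classes of any admissible model form a basis chosen from at most $N_K^{k-1}$ candidates. That basis determines the weights, and hence (2).

For (c), substitute $G=\sum_h\theta_hm_hF_h$ into $W_L$, for any $L\ge1$. The result is a polynomial in the quantities $\theta_hm_h^{(l)}$, with coefficients in the stated field. Suppose it vanishes at a point $\theta$ with support $S$. By algebraic independence, every monomial involving only indices in $S$ has coefficient zero. Then $\mathcal Z_L$ contains all points supported in $S$. Since $\mathcal Z_L$ is finite, $|S|=1$. The true classes are thus the only finite-rank laws in the span. □

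## C Details for mixture segments

### C.1 An identity for two populations

Use $v=F_0(x,y)$ as the second coordinate, and write a dot for $\partial_x$ at fixed $v$. Define

$$d=F_1-F_0,\qquad r=\frac{m_1}{m_0},\qquad\ell=\frac{r'}r,$$

$$E=d_v\dot d+\ell\,d\,(1+d_v),\qquad\Theta=d_{vv}E.$$

For $P_t$, write $W_K=\sum_{l=0}^{N_K}w_l(x,y)t^l$. Let $\mathcal A$ be the ring of formal polynomials in $G_0,G_1,m_0,m_1$ and their derivatives, with $\partial_ym_i=0$ and with $p_0,p_1,m_0,m_1$ inverted. All the quantities just defined belong to $\mathcal A$.

**Lemma 2.** *For each $K$ and multi-index $\alpha$, there are $n\ge1$ and finitely many $A_{l\beta}\in\mathcal A$ such that*

$$(\Theta\,\partial^\alpha\omega_0)^n=\sum_{l,\beta}A_{l\beta}\,\partial^\beta w_l.\tag{13}$$

*Proof.* In a differential $\mathbb Q$-algebra, the radical of a differential ideal is the intersection of the prime differential ideals containing it (Kaplansky, 1957; Kolchin, 1973). Let $\mathbb F$ be the fraction field of the quotient of $\mathcal A$ by a prime differential ideal containing all the $w_l$. It suffices to show that $\Theta=0$ or $\omega_0=0$ in $\mathbb F$. Suppose neither holds.

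Put $s=p_1/p_0=r(1+d_v)$. Since $d_{vv}\ne0$, both $d_v$ and $s_y$ are nonzero. In $\mathbb F(t)$, the mixture density $p=p_0(1-t+ts)$ has a simple zero at $t_*=1/(1-s)$, and $\partial_yt_*\ne0$. The mixture marginal there is $m_0(r-s)/(1-s)\ne0$. So $f$ has order one at $t_*$.

Write $F=F_0+\lambda d$, where $\lambda=tm_1/m$. Since $\lambda_x=\lambda(1-\lambda)\ell$,

$$F_x=(1+\lambda d_v)F_{0,x}+\lambda\dot d+\lambda(1-\lambda)\ell d.$$

At $t_*$ we have $\lambda=-1/d_v$, so $F_x=-E/d_v^2\ne0$.

If $s_x\ne0$, then $\omega$ has a double pole at $t_*$, and $\rho$ has order $-3$. If $s_x=0$, then $\omega=\omega_0\ne0$, and $\rho$ has order $-1$. Lemma 1 gives $\Delta_K\neq0$, contradicting $w_l=0$ for all $l$. □

### C.2 Proof of Theorem 2

Suppose (c) fails for some $K$. At each point, $W_K$ has more than $N_K$ roots in $t$, so all the $w_l$ vanish. Lemma 2, nondegeneracy and continuity give $\Theta=0$ on $I\times(0,1)$.

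Note that $d(x,v)\to0$ as $v\to0$ or $1$. Let $I'=\{x:d(x,\cdot)\not\equiv0\}$, an open set. If it is empty, (a) holds. Assume it is not.

**The marginal ratio is locally constant.** For $x\in I'$, let $v_0$ be the largest maximizer of $|d(x,\cdot)|$. There $d_v=0$ and $d\ne0$. The derivative $d_{vv}$ cannot vanish throughout a right neighborhood of $v_0$, since $d$ would be constant there. By continuity, $E(x,v_0)=0$, which gives $\ell(x)=0$.

Thus $d_{vv}d_v\dot d=0$ over $I'$. Where $d_{vv}\ne0$, the zeros of $d_v(x,\cdot)$ are isolated. Hence $d_{vv}\dot d=0$ over $I'$.

**The function $d$ does not depend on $x$.** Suppose $\dot d(x_0,v_0)\ne0$ for some $x_0\in I'$ and some $v_0$. For $x$ near $x_0$, let $J_x$ be the component of $\{v:\dot d(x,v)\ne0\}$ containing $v_0$. Since $d_{vv}=0$ on the open set $\{\dot d\ne0\}$, on $J_x$ we have

$$d=\alpha(x)+\beta(x)v,\qquad\dot d=\alpha'(x)+\beta'(x)v,$$

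with $\alpha,\beta$ smooth.

The affine function $\alpha'(x_0)+\beta'(x_0)v$ vanishes at any endpoint of $J_{x_0}$ inside $(0,1)$. Suppose it is nonzero at an endpoint $e\in\{0,1\}$. Then $J_x$ also extends to $e$ for nearby $x$, so $\alpha(x)+\beta(x)e=0$. Differentiating gives a contradiction. The affine function therefore vanishes at both endpoints, and hence at $v_0$, again a contradiction.

So $d(x,\cdot)$ is locally constant on $I'$. For $x_0\in I'$, the set $\{x:d(x,\cdot)=d(x_0,\cdot)\}$ is open and closed in $I$, and thus equals $I$. Then $\ell\equiv0$, and normalization gives $m_0=m_1$. This is (b), with $\Phi(v)=v+d(v)$.

In case (a), $R$ does not depend on $t$. In case (b), $F_t=\Phi_t\circ F_0$ with $\Phi_t=(1-t)\,\mathrm{id}+t\Phi$. Hence $R_t(x,\Phi_t(u))=\Phi_t'(u)R_0(x,u)$, which preserves rank. □

### C.3 Proof of Corollary 2

Apply Theorem 2 with $X$ and $Y$ exchanged. The ratio $p_1/p_0$ is a nonconstant function $s(x)$. Case (a) would make it a function of $y$ alone, which is impossible.

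Case (b) gives $s(x)=\Phi'(F_0^{\leftarrow}(x\mid y))$, where $F_0^{\leftarrow}$ is the reverse conditional CDF. On an interval where $s'\ne0$, differentiation in $x$ shows that $\Phi''\ne0$ at these arguments. Differentiation in $y$ then gives $\partial_yF_0^{\leftarrow}=0$. Thus $\omega_0$ vanishes on an open set, contrary to nondegeneracy. Only (c) remains. □

## D Proof of Theorem 3

Below, $C$ denotes constants depending only on the quantities fixed in the theorem. Every mixture satisfies the stated density bounds. Its drift ratio and the coordinate change $y\mapsto F(x,y)$ therefore have uniformly bounded derivatives of each order.

**From the score to the determinant.** Let $\epsilon\le CS_K(\pi)^{1/2}$ be the $L^2$ distance from $R$ to a best rank-$K$ approximation. We may assume $\epsilon\le1$.

Fix a point of the square. Average $\partial_x^i\partial_u^{j+2}R$, for $0\le i,j\le K$, against a product of mollifiers of width $\tau$, supported inside the square and near that point. The resulting matrix is within $C\tau$ of the matrix defining $\Delta_K$.

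Move the derivatives onto the mollifiers and replace $R$ by its approximation. This gives a singular matrix, and changes each entry by at most $C\tau^{-2K-3}\epsilon$. Optimizing in $\tau$ yields

$$\sup_{x,y}|W_K(\pi;x,y)|\le CS_K(\pi)^{1/(4K+8)}.\tag{14}$$

**From one prevalence to all prevalences.** Brudnyi & Ganzburg (1973) prove that a polynomial $w$ of degree at most $N$ satisfies

$$\sup_V|w|\le\big(4n|V|/|A|\big)^N\sup_A|w|$$

for every convex body $V\subset\mathbb R^n$ and every $A\subset V$ of positive measure.

Let $\delta$ be the maximum of $|W_K|$ over all prevalences and points, attained at a point $(x_*,y_*)$. Apply the inequality to $W_K(\cdot;x_*,y_*)$ on the simplex. Outside a set of relative volume at most $\eta$, we get $|W_K(\pi;x_*,y_*)|\ge(\eta/4k)^{N_K}\delta$. For such $\pi$, (14) gives

$$\delta\le C(k/\eta)^{N_K}S_K(\pi)^{1/(4K+8)}.\tag{15}$$

It suffices to prove $\operatorname{bias}(\pi)\le C\delta^{\gamma'}$ for some $\gamma'=\gamma'(K,q)>0$. Since the bias is at most one, we may then decrease $\gamma'$ to at most $1/N_K$ and use (15). We may assume $\delta\le1$.

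Fix a class $h$, and apply Appendix C.1 to the segment from $P_\pi$ to $P_h$. Its coefficients satisfy $|w_l|\le C\delta$. The interpolation inequality $\|w\|_{C^j}\le C\|w\|_{C^0}^{1/2}\|w\|_{C^{2j}}^{1/2}$ bounds each of their derivatives by $C\delta^{1/2}$. Lemma 2 for $|\alpha|\le q$, together with the lower bound $b$, gives

$$\sup|\Theta|\le C\delta_1,\qquad\delta_1=\delta^{1/(2n)},$$

where $n$ depends only on $K$ and $q$.

**From the identity to the bias.** Put

$$T(x)=\int_0^1|d_v|\,dv,\qquad M(x)=\int_0^1d_v^4\,dv.$$

Then $|d|\le T$ and $T^4\le M\le CT$.

Let $\chi$ be a smooth probability density supported on $[-\tau,\tau]$, with $\chi\le C/\tau$. Define

$$\Gamma_1(z)=\int_{-\infty}^z\zeta\chi(\zeta)\,d\zeta,\qquad\Gamma_2(z)=\int_{-\infty}^z(1+\zeta)\chi(\zeta)\,d\zeta.$$

Both $d$ and $\dot d$ vanish at $v=0,1$, so integration by parts gives

$$\int_0^1\Theta\,\chi(d_v)\,dv=-\int_0^1\dot d_v\,\Gamma_1(d_v)\,dv-\ell\int_0^1d_v\,\Gamma_2(d_v)\,dv.$$

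Here $|\Gamma_1|\le\tau$, and $z\Gamma_2(z)=\max(z,0)+O(\tau)$ for bounded $z$. Also $\int\max(d_v,0)\,dv=T/2$. Thus $|\ell|T\le C(\tau+\delta_1/\tau)$, and so

$$|\ell(x)|\,T(x)\le C\delta_1^{1/2}.$$

A second integration by parts gives $\int\Theta\,d_v\,dv=-M'/12+O(|\ell|T)$. Hence $|M'|\le C\delta_1^{1/2}$. For any $x$ and $x'$,

$$|\ell(x')|\,T(x)^4\le|\ell(x')|\,M(x')+C\delta_1^{1/2}\le C\delta_1^{1/2}.$$

Since $\ell$ is bounded, $\|\ell\|_\infty\|d\|_\infty\le C\delta_1^{1/8}$. The ratio $m_h/m_\pi$ equals one somewhere, so $|m_h/m_\pi-1|\le C\|\ell\|_\infty$.

Finally, $\sum_h\pi_hm_h(F_h-F_\pi)=0$ gives

$$F_\pi-\sum_h\pi_hF_h=\sum_h\pi_h\Big(\frac{m_h}{m_\pi}-1\Big)(F_h-F_\pi).$$

The right side is at most $C\delta_1^{1/8}=C\delta^{1/(16n)}$ in absolute value, as required. □
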